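# Which Heterogeneous Thurstone Models Determine the Ranking, and at What Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a ranking can be learned from many users of unknown accuracy, each of whom gives a bounded number of answers. For identical users, a connected comparison graph suffices under any noise of full support, and the cost of ordering two items is proportional to their effective resistance. Both facts fail in the Heterogeneous Thurstone Model (HTM).

We classify all log-concave noise distributions for which $r$ answers per pair and per user determine the ranking on every connected graph. For $r=1$ and continuous noise densities, only the Bradley–Terry–Luce (BTL) model qualifies. Under normal noise, for any $r$, the ranking is determined exactly on the graphs of diameter at most two. For the heterogeneous BTL model we give an algorithm that needs no initialization, together with a matching lower bound near ties. The optimal number of users grows at least exponentially with the effective resistance, however narrow the range of accuracies.

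## 1 Introduction

Rank aggregation turns noisy comparisons into an ordering of a set of items. In crowdsourcing, peer review and the evaluation of language models, the comparisons come from many users who differ in reliability. More users are easy to recruit, but each will answer only a limited number of questions.

For identical users the basic theory is settled. In Thurstone's model, the probability that one item beats another is a known function of their score difference. Inverting this function and adding differences along paths recovers the ranking on any connected graph. The variance of an estimated difference is of the order of the effective resistance between the two items (Hendrickx et al., 2019, 2020).

Jin, Xu, Gu and Farnoud (2020) introduced the HTM, in which each user's noise is divided by an unknown accuracy. Their model allows any log-concave noise. For Gumbel and normal noise, they bound the error of alternating gradient descent, started near the truth, by a quantity that vanishes as the number of users grows. They ask for a provable initialization and for lower bounds. Both requests depend on a prior question: can a large crowd make up for short questionnaires at all?

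We answer this question for the whole log-concave family. The answer depends on an algebraic property of the noise distribution.

**Our Contributions.**

- We prove that $r$ answers per pair recover the ranking on every connected graph if and only if the upper half of the quantile function is a multiple of the logarithm of a rational function of degree at most $r$ (Theorem 5.2). No smoothness is assumed. For $r=1$ this characterizes the BTL model among continuous noise densities (Corollary 5.3).
- For normal noise, we show that recovery is possible exactly when the graph has diameter at most two (Theorem A.2). For every log-concave noise, if each user answers at most $k$ questions in total, two almost opposite rankings can produce identically distributed data (Theorem 5.4).
- For the heterogeneous BTL model, we give an algorithm with a finite-sample guarantee on arbitrary designs (Theorem 5.5). Near a generic tie, its sample complexity is optimal up to the squared ratio of the largest to the smallest accuracy (Theorem 5.6).
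- We show that this complexity is at least exponential in the effective resistance (Theorem 5.7). The exponential order is attained on paths, while on well-connected graphs unknown accuracies cost only a constant factor (Corollary A.1).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 the main theorems, and Section 6 open questions. Specific models and all proofs appear in the appendices.

## 2 Additional Related Work

For identical users, Shah et al. (2016) related the estimation error to the Laplacian of the comparison graph. Hendrickx et al. (2019, 2020) identified the role of resistance. Han et al. (2026) and Yang and Ma (2026) give entrywise guarantees on general graphs.

Chen et al. (2013) modeled unequal users through individual flipping probabilities. For the logistic case of the HTM, Xu et al. (2026) prove identifiability and asymptotic normality of maximum likelihood. Their judges are fixed in number, and each compares every pair increasingly often. Yu et al. (2026) add structured disagreement between judges. Aiyer and Shao (2026) give each user a separate utility vector and rank by average utility. They show that $\Theta(\log(1/\Delta))$ repeated answers are needed at gap $\Delta$. In our setting the users share a ranking, and under logistic noise one answer per pair suffices at every gap.

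The accuracies are incidental parameters in the sense of Neyman and Scott (1948), and the closest results concern binary panels with *additive* individual effects. Rasch (1960) and Andersen (1970) remove such effects from the logistic model by conditioning, and Hahn (1997) proved that this is efficient. Chamberlain (2010) showed that, with two periods and bounded covariates, only the logistic link identifies the slopes. Davezies et al. (2023) found further links that work with more periods. Our use of conditioning comes from this literature. So does the link between identification and linear dependence of outcome probabilities in Lemma B.1 (Chamberlain, 2010; Bonhomme, 2012).

Our individual effect is multiplicative, and even logistic noise leaves the scores unidentified (Proposition A.3). What can survive is their order, which calls for a different classification.

The lower bound in Theorem 5.7 uses second moments over random paths, as in Benjamini et al. (1998) and Abbe et al. (2018). The upper bound resembles the estimate of McBryan and Spencer (1977) for spin correlations.

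## 3 Modeling Heterogeneous Ranked Data

There are $n$ items with scores $s\in\mathbb R^n$ and $m$ users with accuracies $\gamma_u>0$. In each comparison, user $u$ perceives item $i$ as $s_i+\epsilon_i/\gamma_u$, with fresh independent noise. Hence
$$
\Pr(u\text{ prefers } i\text{ to }j)=F\big(\gamma_u(s_i-s_j)\big),
$$
where $F$ is the known distribution function of $\epsilon_j-\epsilon_i$. Write $q=1-F$.

Throughout, the noise has a log-concave density. Then $F$ is continuous and symmetric, and $q$ is log-concave. Gumbel noise gives the logistic $F$ and the heterogeneous BTL (HBTL) model. Normal noise gives $F(x)=\Phi(x/\sqrt2)$ and the heterogeneous Thurstone Case V (HTCV) model.

The *questionnaire* of user $u$ is a multigraph $G_u$ on the items, with one edge per comparison. In the design $(G,r)$, every user answers every edge of a connected simple graph $G$ exactly $r$ times.

**Definition 3.1.** The ranking is *recoverable* from $(G,r)$ if there is an estimator with the following property. For every $s$ with distinct entries and every compact $\Gamma\subset(0,\infty)$, its probability of returning a wrong ranking tends to zero as $m\to\infty$, uniformly over $\gamma_1,\dots,\gamma_m\in\Gamma$.

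For lower bounds we draw the accuracies independently from a *population*, meaning a compactly supported distribution $\pi$ on $(0,\infty)$. Two pairs $(s,\pi)$ and $(s',\pi')$ are *equivalent* if they give the same law to a user's answers. Equivalent pairs with different rankings rule out recovery, by averaging over the accuracies.

**Adversarial users.** A negative accuracy describes a user who reverses the ranking. Our impossibility results hold without such users. Section 4 shows how the algorithm can accommodate them.

## 4 Optimization and Rank Aggregation

Jin et al. (2020) minimize the negative log-likelihood jointly over $(s,\gamma)\in\mathbb R^n\times\mathbb R^m$. With short questionnaires, even global minimization can leave the ranking undecided.

**Proposition 4.1.** Let $0<F<1$. Suppose all users have accuracy $1$ and answer each edge of the path $1$–$2$–$3$–$4$ once, where $0<s_2-s_1<s_3-s_2<s_3-s_4$. With probability tending to one, there are two parameter sequences along which the loss tends to its infimum. Both order the three compared pairs correctly, but they order items $1$ and $4$ oppositely.

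For the HBTL model we therefore eliminate the accuracies instead of estimating them. Fix a user and a pair $i,j$. Let $W_l$ be the number of comparisons that item $l$ wins in this user's answers, and put
$$D=(W_l)_{l\ne i,j}.$$
Let $\mathbb P_0(\cdot\mid D)$ be the uniform law on the answer vectors with the given value of $D$. Define
$$
T=W_i-\mathbb E_0[W_i\mid D],\qquad V=\operatorname{Var}_0(W_i\mid D),\qquad \Lambda(\theta)=\log\mathbb E_0[e^{\theta T}\mid D].
$$
None of these involves an unknown parameter.

An answer vector $Y$ has probability proportional to $\exp(\gamma\sum_l s_lW_l)$, and $D$ determines $W_i+W_j$. Therefore
$$
\Pr(Y\mid D)=\mathbb P_0(Y\mid D)\,e^{\theta T-\Lambda(\theta)},\qquad \theta=\gamma(s_i-s_j). \tag{1}
$$
Whenever $V>0$, the conditional mean of $T$ has the sign of $s_i-s_j$, whatever the accuracy and the other scores.

> **Algorithm 1: HBTL with conditional win counts**
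>
> 1. For each user $u$ and each ordered pair $i\ne j$, compute the statistic $T^u_{ij}$ defined above.
> 2. Set $S_{ij}=\sum_u T^u_{ij}$.
> 3. Rank the items $i$ in decreasing order of $|\{j:S_{ij}>0\}|$.

Computing $T$ requires the number $N(w)$ of answer vectors with win vector $w$. For a user with $k$ comparisons, $N(w)\prod_l w_l!$ counts the perfect matchings between the comparisons and $w_l$ copies of each item $l$, as in Mihail and Winkler (1996). The approximation scheme of Jerrum et al. (2004) thus gives every $T^u_{ij}$ to within $1/m$, with high probability, in time polynomial in $n,m,k$. This changes $S_{ij}$ by at most $1$ and multiplies the bounds of Theorem 5.5 by at most $e^{\gamma_{\min}\Delta}$.

To allow adversarial users, ask each user one extra question with a known answer and score gap $x>0$. Reverse the sign of $T$ if the user gets it wrong. The mean becomes $\tanh(\gamma x/2)\,\mathbb ET$, which has the correct sign for accuracies of either sign.

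## 5 Theoretical Analysis

### 5.1 The noise distributions that permit recovery

**Condition 5.1 (Log-rationality of order $r$).** There are $c>0$ and a ratio $\rho$ of two real polynomials of degree at most $r$ such that
$$e^{-cx}=\rho\big(q(x)\big)\qquad\text{for all }x\ge0.$$

**Theorem 5.2.** For every log-concave noise and every $r\ge1$, the following are equivalent.

1. The ranking is recoverable from $(G,r)$ for every connected graph $G$.
2. The ranking is recoverable from $(G,r)$ for every path $G$.
3. $F$ is log-rational of order $r$.

Moreover, suppose $F$ is analytic on $(0,\infty)$ and is not log-rational of any order. Then recovery on the path with $n\ge4$ items requires $r\ge c_F2^n$, for some $c_F>0$.

**Corollary 5.3.** Suppose the noise density is continuous on $\mathbb R$. One answer per edge and per user recovers the ranking on every connected graph if and only if $F$ is logistic.

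**Remark.** Jin et al. (2020) list five noise families: normal, exponential, Gumbel, gamma and beta. Gumbel noise satisfies $e^{-x}=q/(1-q)$, and exponential noise satisfies $e^{-x}=2q$. Condition 5.1 forces $q(x)\sim Ce^{-c'x}$ with $C,c'>0$, because $\rho$ behaves like a power near $0$. So normal noise, gamma noise of shape above one, and beta noise fail for every $r$.

In Theorem 5.2 a user's total workload grows with the graph. This cannot be avoided, and the failure can affect almost all pairs.

**Theorem 5.4.** Fix a log-concave noise and $k\ge1$. There are two populations $\pi^\pm$, and score vectors $s^\pm$ on each path with $n\ge k+3$ items, such that:

- $(s^+,\pi^+)$ and $(s^-,\pi^-)$ are equivalent for every questionnaire of at most $k$ comparisons along the path;
- the two rankings differ, and their Kendall correlation is $-1+O(1/n)$.

Hence, for any number of users, every estimator has expected Kendall correlation at most $O(1/n)$ with the truth in one of the two instances. The constants depend only on $F$ and $k$.

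### 5.2 The cost of unknown accuracies

We now work in the HBTL model. For a user and a pair $i,j$, define the *information*
$$I=\mathbb E\operatorname{Var}(W_i\mid D),$$
computed under that user's true parameters. It is the mean squared error of the best prediction of $W_i$ from the win counts of the items other than $i$ and $j$.

**Theorem 5.5.** Consider arbitrary questionnaires, in each of which item $i$ appears at most $k$ times. Suppose $s_i-s_j=\Delta>0$ and $\gamma_u\ge\gamma_{\min}$ for all $u$. Put $a=\gamma_{\min}\Delta$ and $\psi=a-1+e^{-a}$. Then
$$
\Pr(S_{ij}\le0\mid D_1,\dots,D_m)\le \exp\Big(-\psi\sum_uV_u\Big)
$$
and
$$
\Pr(S_{ij}\le0)\le\exp\Big(-\frac{\psi}{1+\psi k/4}\sum_u e^{-\gamma_u\Delta}I_u\Big).
$$

For small gaps the exponent is about $\gamma_{\min}^2\Delta^2\sum_uI_u/2$. To show that this is the right quantity, fix the following:

- the number of items $n$ and a bound on the size of a questionnaire;
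- a vector $s^0$ with $s^0_i=s^0_j$, such that the numbers $s^0_l-s^0_i$, $l\ne i,j$, are linearly independent over $\mathbb Q$;
- a population $\pi$ on $[\gamma_{\min},\gamma_{\max}]$ with infinite support.

The condition on $s^0$ holds at almost every tie. Let $\bar I(G_u)$ be the information at $s^0$, averaged over $\gamma\sim\pi$. Put $s^\pm=s^0\pm\Delta e_i$.

**Theorem 5.6.** Let $\Delta\to0$, with users and questionnaires such that $\Delta^2\sum_u\bar I(G_u)\to\tau<\infty$.

(a) Suppose $\tau>0$. Let the accuracies be independent, with laws on $[\gamma_{\min},\gamma_{\max}]$ that converge to $\pi$ in total variation, uniformly in $u$. Under either of $s^\pm$, the sign of $S_{ij}$ is wrong with probability at most $\Phi(-\gamma_{\min}\sqrt\tau)+o(1)$.

(b) There are such laws $\pi_u^\pm$, depending on $u$ only through $G_u$, for which every method of ordering $i$ and $j$ has error at least $\Phi(-\gamma_{\max}\sqrt\tau)-o(1)$, averaged over the two hypotheses.

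**Remark.** With a common questionnaire, the number of users needed for error $\delta<1/2$ is therefore
$$
(1+o(1))\,\frac{\Phi^{-1}(1-\delta)^2}{\gamma^2\Delta^2\,\bar I}\qquad\text{for some }\gamma\in[\gamma_{\min},\gamma_{\max}].
$$
The interval may be arbitrarily short, so the constant is sharp in the limit of mild heterogeneity. When questionnaires differ, part (b) lets accuracy depend on the questionnaire, as it may when users choose their tasks. It does not cover random assignment of different questionnaires.

It remains to express $I$ through the questionnaire. Suppose the questionnaire connects $i$ to $j$; otherwise $I=0$. Let $R$ be their effective resistance, with a unit resistor for each comparison. Let $1/\kappa$ be a lower bound on the probability of either answer to any of its comparisons. Define
$$
\mathcal E_\kappa=\min_\nu\ \mathbb E\,\kappa^{|\omega\cap\omega'|}.
$$
Here $\omega,\omega'$ are independent samples from a law $\nu$ on simple paths from $i$ to $j$, and $|\omega\cap\omega'|$ counts their common edges. Parallel edges are treated as distinct.

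**Theorem 5.7.** For every such questionnaire and all scores,
$$
\frac1{4(\mathcal E_\kappa-1)}\le I\le\frac1{4R},\qquad\text{and}\qquad I\le3e^{-R/2}\ \text{ if }R\ge1 .
$$

**Remark.** With known accuracies and bounded $\kappa$, ordering a nearly tied pair takes of order $R/\Delta^2$ users. With unknown accuracies it takes at least of order $e^{R/2}/\Delta^2$. This holds even when all accuracies are known to lie within one percent of each other.

## 6 Conclusions and Future Work

In the HTM, the noise distribution decides whether short questionnaires can determine the ranking. We classified the log-concave distributions for which they can. For the BTL model we gave a locally optimal algorithm and showed that its cost is at least exponential in the effective resistance.

Three questions remain. First, our lower bounds come from small perturbations, whose admissible size we have not estimated and which may shrink quickly as questionnaires grow. Second, the two sides of Theorem 5.7 have the same form on paths and expanders, but we do not know the order of $I$ on every graph. Third, the classification is open for users who rank more than two items at a time.

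## Appendix A. Implications for Specific Models

### A.1 Heterogeneous BTL model

**Corollary A.1.** (a) Let $i,j$ be the ends of a path with $d$ edges, each answered $r$ times. Then $R=d/r$ and $I\ge1/\big(4(e^{(\kappa-1)R}-1)\big)$.

(b) There are absolute constants $C,c>0$ with the following property. Let $G$ be a simple graph of minimum degree $d_{\min}$, with each edge answered once. Suppose all nontrivial eigenvalues of its random walk have modulus at most $1-g$. If $d_{\min}\ge C\kappa^4g^{-1}\log n$, then $I\ge c\kappa^{-4}g^2d_{\min}$ for every pair.

**Remark.** Let $\kappa$ be bounded. On a path with $d$ edges, the workload $k$ per user has three regimes.

- If $k\le d-2$, recovery is impossible, by Theorem 5.4.
- If $k=rd$ and $k\ll d^2$, unknown accuracies multiply the required number of users by $\exp(\Theta(d^2/k))$.
- If $k=rd\ge d^2$, they cost a constant factor.

They also cost a constant factor in case (b) when $g$ is constant and the degrees are comparable, since $1/R\le\deg(i)$.

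### A.2 Heterogeneous Thurstone Case V model

**Theorem A.2.** In the HTCV model, for any $r$, the ranking is recoverable from $(G,r)$ if and only if $G$ has diameter at most two.

More precisely, let $S$ be a set of items at pairwise distance at least three, and let $\eta>0$. There are $|S|!$ mutually equivalent instances, with accuracies in $[1,1+\eta]$, in which $S$ fills the top $|S|$ positions in every possible order.

**Remark.** On an Erdős–Rényi graph, the threshold edge probability for recovery is thus $(\log n)/n$ in the HBTL model and $\sqrt{2(\log n)/n}$ in the HTCV model. These are the thresholds for connectivity and for diameter two (Bollobás, 2001).

In neither model can the scores themselves be recovered.

**Proposition A.3.** In the HBTL and HTCV models, fix $(G,r)$ and a population $\pi$ with infinite support. For almost every $s$, each $s'$ sufficiently close to $s$ has a population $\pi'$ with $(s',\pi')$ equivalent to $(s,\pi)$.

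Answers to $k$ random pairs can be simulated from the design $(K_n,k)$. So for $n\ge3$ and fixed $k$, no data-driven procedure has a score error that vanishes as $m\to\infty$, even up to shift and scale.

## Appendix B. Proofs for the Generic Model

We use two lemmas, proved in Appendix D. The first says that a change of scores can be absorbed by a change of population.

**Lemma B.1.** Let $X$ take finitely many values, with probabilities $p_x(\gamma,\vartheta)$ that are continuous in $(\gamma,\vartheta)$. Let $\pi$ be a population such that the functions $p_x(\cdot,\vartheta^0)$ are linearly independent in $L^2(\pi)$.

For every $\vartheta$ near $\vartheta^0$ there is a population $\pi_\vartheta$ such that $X$ has the same law under $(\vartheta,\pi_\vartheta)$ as under $(\vartheta^0,\pi)$. The density $d\pi_\vartheta/d\pi$ tends uniformly to $1$. It is $1+O(\|\vartheta-\vartheta^0\|)$ if the $p_x$ are smooth.

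Functions that are linearly independent on $(0,\infty)$ are independent on some finite set, so a suitable $\pi$ exists. If they are also analytic, every population with infinite support is suitable.

**Lemma B.2.** Let $\alpha$ range over a finite set. Suppose that for each $t=1,2,\dots$,
$$\sum_\alpha c_{t,\alpha}\,a_{t,\alpha}(x)\,g_{t,\alpha}(x)=0\qquad(x\in\mathcal X),$$
where the constants $c_{t,\alpha}\ge0$ are not all zero, $a_{t,\alpha}>0$, and $g_{t,\alpha}\to g_\alpha$ pointwise. Suppose also that, for all $\alpha\ne\beta$ and $x\ne x'$,
$$
\left|\log\frac{a_{t,\alpha}(x)}{a_{t,\beta}(x)}-\log\frac{a_{t,\alpha}(x')}{a_{t,\beta}(x')}\right|\to\infty .
$$
Then $\prod_\alpha g_\alpha$ vanishes at all but finitely many points of $\mathcal X$.

When $q>0$ everywhere, put $H(x)=-\log(2q(x))$ for $x\ge0$. This function is convex and strictly increasing, with $H(0)=0$. Hence $H(\lambda x)\ge\lambda H(x)$ for $\lambda\ge1$, and
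$$
|aH(x)+bH((r+1)x)|\ge H(x)\quad\text{for integers }(a,b)\ne(0,0),\ |a|,|b|\le r. \tag{2}
$$
We also use the fact that if $N$ nonzero numbers sum to zero, their two largest absolute values differ by a factor of at most $N$.

### B.1 Proof of Theorem 5.2

Statement 1 clearly implies statement 2.

**Statement 3 implies statement 1.** Write $\rho=A/B$ in lowest terms. Then $B$ has no zero on $(0,1/2]$, and we take it positive there. Majority vote finds the direction of every edge with probability tending to one.

Fix a simple path from $i$ to $j$. Let $E_+$ and $E_-$ be the edges along which the score rises and falls. Let $x_e>0$ be the gaps and put $u_e=q(\gamma x_e)$. Then
$$
\prod_{E_+}B(u_e)\prod_{E_-}A(u_e)-\prod_{E_+}A(u_e)\prod_{E_-}B(u_e)
=\Big(e^{-c\gamma\sum_{E_-}x_e}-e^{-c\gamma\sum_{E_+}x_e}\Big)\prod_eB(u_e).
$$
The right side has the sign of $s_j-s_i$, and it is bounded away from zero for $\gamma$ in a compact set.

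The left side has degree at most $r$ in each $u_e$. If the lower item wins $L_e$ of a user's $r$ answers on $e$, then $\binom{L_e}{t}/\binom rt$ is unbiased for $u_e^t$ when $t\le r$. So each user supplies a bounded unbiased estimate of the left side. By Hoeffding's inequality, the sum of these estimates has the correct sign with probability tending to one.

**Statement 2 implies statement 3.** If $q$ vanishes somewhere, large gaps make all answers deterministic. The ends of a path that rises and then falls can then lie in either order. So assume $q>0$.

Take $d\ge2$, positive numbers $x_1,\dots,x_d$, and $x_0=x_1+\dots+x_d$. Consider the path that rises by $x_1,\dots,x_d$ and then falls by $x_0$. Its ends are tied. The probabilities of a user's edge counts form a basis for the polynomials of degree at most $r$ in each $q(\gamma x_l)$.

If these functions of $\gamma$ were linearly independent, Lemma B.1 would give equivalent instances with the ends in either order. Hence there is a nonzero polynomial $P$, of degree at most $r$ in each variable, with
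$$
P\big(q(\gamma x_0),q(\gamma x_1),\dots,q(\gamma x_d)\big)=0\qquad\text{for all }\gamma>0. \tag{3}
$$
The polynomial may depend arbitrarily on $x_1,\dots,x_d$. Steps 1–3 use only the case $d=2$. Let $h$ be the right derivative of $H$, which is positive and nondecreasing.

*Step 1: there is $K_1$ with $h(3y)\le K_1h(y)$ for all large $y$.*

Apply (3) with $(x_1,x_2)=(1,r+1)$, writing $x$ for $\gamma$, and compare the two largest terms. For each $x$ we obtain integers $(a,b,e)\ne0$, of absolute value at most $r$, with
$$|aH(x)+bH((r+1)x)+eH((r+2)x)|\le K,$$
where $K$ does not depend on $x$. For large $x$, (2) forces $e\ne0$, and so $H((r+2)x)\le(r+2)H((r+1)x)$.

Iterating gives $H(6y)\le K_1H(y)$ for large $y$. The claim follows from $3y\,h(3y)\le H(6y)$ and $H(y)\le y\,h(y)$.

*Step 2: the limit $c=\lim_{y\to\infty}h(y)$ is finite.*

Apply (3) with $(x_1,x_2)=(1,\lambda)$ for integers $\lambda\to\infty$. Put
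$$Z_\lambda(x)=q((\lambda+1)x)/q(\lambda x).$$
The substitution $U_0=U_2Z$ in $P(U_0,U_1,U_2)$ sends distinct monomials to distinct monomials. We therefore get a relation
$$
\sum_{b=0}^{2r}q(\lambda x)^b\,P_{\lambda,b}\big(q(x),Z_\lambda(x)\big)=0\qquad(x>0), \tag{4}
$$
where the $P_{\lambda,b}$ have degree at most $r$ in each variable and are not all zero.

Suppose $c=\infty$, and fix $1\le x<x'\le2$. Let $v_\lambda$ and $w_\lambda$ be the increments from $x$ to $x'$ of $-\log q(\lambda\,\cdot)$ and $-\log Z_\lambda$. Then
$$
v_\lambda\ge\lambda(x'-x)h(\lambda),\qquad
w_\lambda=\int_x^{x'}\big[(\lambda+1)h((\lambda+1)t)-\lambda h(\lambda t)\big]dt\ge(x'-x)h(\lambda).
$$
By Step 1, also $w_\lambda\le-\log Z_\lambda(x')\le2h(3\lambda)\le2K_1h(\lambda)$ for large $\lambda$. Thus $w_\lambda\to\infty$ and $w_\lambda/v_\lambda\to0$. It follows that $|bv_\lambda+ew_\lambda|\to\infty$ for all integers $(b,e)\ne0$.

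Expand (4) in the functions $q(\lambda x)^bZ_\lambda(x)^e$. Write each coefficient as a nonnegative constant times a polynomial in $q(x)$ with unit coefficient norm. Along a subsequence these polynomials converge to nonzero limits. By Lemma B.2, a nonzero polynomial in $q(x)$ vanishes at all but finitely many $x\in[1,2]$. This is impossible, because $q$ is strictly decreasing.

*Step 3: $q(x)$ is piecewise algebraic in $e^{-cx}$.*

Since $c<\infty$, we have $Z_\lambda(x)\to e^{-cx}$ for every $x>0$. Write each $P_{\lambda,b}$ as a nonnegative constant times a polynomial of unit norm. Pass to a subsequence along which the latter converge to polynomials $Q^{(b)}\ne0$.

The increment of $H(\lambda\,\cdot)$ between any two distinct points tends to infinity. So Lemma B.2 applies to (4) with the functions $q(\lambda x)^b$. Together with continuity, it shows that $Q=\prod_bQ^{(b)}$ satisfies
$$Q\big(q(x),e^{-cx}\big)=0\qquad\text{for all }x>0. \tag{5}$$

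Factor $Q(U,Z)$ over $\mathbb C$. Each irreducible factor has degree at most $r$ in each variable. Discard repeated factors and factors involving only one variable. The latter vanish at finitely many $x$, so (5) persists.

Only finitely many points of the plane lie on two factors, or on one factor and its $U$-derivative. Removing the corresponding values of $x$ cuts $(0,\infty)$ into finitely many open intervals, which we call *pieces*. On a piece $a$, a single irreducible factor $Q_a$ vanishes. The implicit function theorem shows that $q$ is analytic there.

*Step 4: a counting bound.*

Let $x_1,\dots,x_d$ be linearly independent over $\mathbb Q$, and take $P$ from (3). Let $\Omega$ be an algebraic closure of $\mathbb C(U_1,\dots,U_d)$. Define
$$
\mathcal Z=\{Z\in\Omega:\ P(U_0,U_1,\dots,U_d)=Q(U_0,Z)=0\text{ for some }U_0\in\Omega\setminus\mathbb C\}.
$$
There are at most $r$ possible values of $U_0$. Hence
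$$|\mathcal Z|\le r\deg Q, \tag{6}$$
a bound that does not depend on $d$.

Take an interval of $\gamma$ on which each $\gamma x_l$, $0\le l\le d$, stays in one piece $a_l$. We claim that
$$\zeta_1\cdots\zeta_d\in\mathcal Z\quad\text{for any roots }\zeta_l\in\Omega\text{ of }Q_{a_l}(U_l,\cdot). \tag{7}$$

Work in the field of meromorphic functions on this interval, with $u_l=q(\gamma x_l)$ and $z_l=e^{-c\gamma x_l}$. The functions $z_1,\dots,z_d$ are algebraically independent, because their monomials are distinct exponentials.

The product of the $d$ irreducible curves $\{Q_{a_l}=0\}$ is an irreducible variety of dimension $d$. Both $(u_l,z_l)_{1\le l\le d}$ and $(U_l,\zeta_l)_{1\le l\le d}$ are points of it with transcendence degree $d$. Both are therefore generic, and $u_l\mapsto U_l$, $z_l\mapsto\zeta_l$ defines an embedding of fields over $\mathbb C$.

Since $Q(u_0,z_1\cdots z_d)=0$, the embedding extends to the nonconstant function $u_0$. Applying it to this equation and to (3) proves (7).

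*Step 5: on each piece, a power of $e^{-cx}$ is rational in $q(x)$.*

Fix a piece $a$. Suppose two roots of $Q_a(U,\cdot)$ have a nonconstant ratio $\eta(U)$. Choose $x_1,\dots,x_d$ in this piece, and a suitable interval of $\gamma$ near $1$.

In (7) we may select either root for each $l$. The elements $\eta(U_1),\dots,\eta(U_d)$ are algebraically independent, so the $2^d$ products are distinct. Then (6) gives
$$2^d\le r\deg Q, \tag{8}$$
which is false for large $d$.

So all roots are constant multiples of one another. Their product is, up to sign, the ratio of two coefficients of $Q_a$ as a polynomial in $Z$. With $N_a=\deg_ZQ_a$, we obtain
$$e^{-cN_ax}=\rho_a\big(q(x)\big)\quad\text{on the piece }a,$$
where $\rho_a$ is rational of degree at most $r$. It is real, since it takes real values on an interval.

*Step 6: the pieces agree.*

Let $N$ be a common multiple of the $N_a$, and put $\tilde\rho_a=\rho_a^{N/N_a}$. Let $a$ and $b$ be adjacent pieces meeting at $x^*$, with $a$ on the left. By continuity, $\tilde\rho_a$ and $\tilde\rho_b$ have the same nonzero value at $q(x^*)$. If they differ, their ratio is therefore nonconstant.

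Choose $x_1>\dots>x_d$ very close to $x^*$ and linearly independent over $\mathbb Q$. As $\gamma$ increases, the points $\gamma x_l$ pass from $a$ to $b$ one at a time, while $P$ stays the same. By (7), for each $t=0,\dots,d$, the set $\mathcal Z$ has an element whose $N$-th power is
$$\prod_{l\le t}\tilde\rho_b(U_l)\prod_{l>t}\tilde\rho_a(U_l).$$
These $d+1$ functions are distinct, which contradicts (6) for large $d$.

Thus all the $\tilde\rho_a$ coincide. For a fixed piece $a$, we get $\rho_a(q(x))^{N/N_a}=e^{-cNx}$ on all of $(0,\infty)$. The function $\rho_a\circ q$ is continuous, never zero, and positive on $a$. So it equals $e^{-cN_ax}$ everywhere, which is statement 3.

**The exponential bound.** Let $F$ be analytic on $(0,\infty)$ and not log-rational. Analyticity implies $q>0$.

Suppose first that, for some degree bound, (3) holds with $d=2$ for all $x_1,x_2$. Steps 1–3 then provide a polynomial $Q$. The roots on a piece cannot all be proportional, since the identity of Step 5 would extend to $(0,\infty)$ by analyticity. So recovery on the path with $n$ items implies (8) with $d=n-2$.

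Otherwise, for any $n$ and $r$, some $x_1,x_2$ admit no relation of degree at most $nr$ in each variable. Extend the corresponding four-item path downward from its first item by $n-4$ edges of gap $x_1$. These edges only add repeated answers at that gap. Lemma B.1, with parameter $(x_0,x_1,x_2)$, then rules out recovery for every $r$. ∎

### B.2 Proof of Corollary 5.3

The logistic law is log-rational of order one. Conversely, if $\rho$ has degree one, then $\rho(0)=0$ and $\rho(1/2)=1$. This gives
$$q(x)=\frac1{\beta e^{cx}+2-\beta}\qquad(x\ge0)$$
for some $\beta>0$. Differentiating yields $q''(0+)=c^2\beta(\beta-1)/4$.

A continuous log-concave density is bounded and absolutely continuous, with integrable derivative. Its convolution with its reflection is therefore continuously differentiable and even. Hence $q''(0)=0$, so $\beta=1$. ∎

### B.3 Proof of Theorem 5.4

Let the scores along the path repeat a pattern of $k+1$ rises of size $1$, followed by one fall of size $k+1-\eta$. Any $k$ answers can be simulated from $k$ answers at each of the two gaps.

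Suppose $q>0$. At $\eta=0$, inequality (2) with $r=k$ shows that the monomials $q(\gamma)^aq((k+1)\gamma)^b$, $0\le a,b\le k$, are linearly independent. Indeed, the logarithm of the ratio of any two tends to infinity in absolute value. Lemma B.1 gives equivalent instances at $\eta$ and $-\eta$ for a small irrational $\eta>0$, with populations that do not depend on $n$.

If $q$ vanishes somewhere, use instead a single accuracy large enough to make all answers deterministic.

In both instances the scores are distinct, and items $1$ and $k+3$ are ordered oppositely. Moreover, $s_l^\pm=\pm\eta l/(k+2)+O(k)$. So the rankings disagree on all but $O(n)$ pairs. The correlations of any ranking with the two of them sum to at most $O(1/n)$. ∎

## Appendix C. Proofs for Specific Examples

### C.1 Heterogeneous BTL model

The next lemma is proved in Appendix D.

**Lemma C.1.** If item $i$ appears in at most $k$ comparisons, then $V\le k/4$ and $e^{-|\theta|}V\le\Lambda''(\theta)\le e^{|\theta|}V$.

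**Proof of Theorem 5.5.** Put $\theta_u=\gamma_u\Delta\ge a$. By (1) and the convexity of $\Lambda_u$,
$$
\mathbb E[e^{-aT_u}\mid D_u]=e^{\Lambda_u(\theta_u-a)-\Lambda_u(\theta_u)}\le e^{-\Lambda_u(a)}.
$$
Since $\Lambda_u(0)=\Lambda_u'(0)=0$, Lemma C.1 gives
$$\Lambda_u(a)\ge V_u\int_0^a(a-t)e^{-t}dt=\psi V_u.$$
Independence and Markov's inequality prove the first bound.

For the second, use $0\le V_u\le k/4$, convexity, and $1-e^{-y}\ge y/(1+y)$ to get
$$\mathbb Ee^{-\psi V_u}\le1-\frac{\psi\,\mathbb EV_u}{1+\psi k/4}.$$
Finally, $I_u=\mathbb E\Lambda_u''(\theta_u)\le e^{\theta_u}\mathbb EV_u$. ∎

**Proof of Theorem 5.6.** There are finitely many possible questionnaires, so all error terms below are uniform in $u$. If $\bar I(G_u)=0$, then $T_u$ is identically zero. The remaining users number $O(\Delta^{-2})$.

(a) By symmetry, consider $s^+$. From (1), $\mathbb E[T_u\mid\gamma_u,D_u]=\gamma_u\Delta V_u+O(\Delta^2)$. Therefore
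$$\mathbb ET_u\ge\gamma_{\min}\Delta\bar I(G_u)-o(\Delta),\qquad \operatorname{Var}T_u=\bar I(G_u)+o(1).$$
The $T_u$ are independent and bounded, and their total variance tends to infinity. The ratio of the mean of $S_{ij}$ to its standard deviation is at least $\gamma_{\min}\sqrt\tau-o(1)$. The central limit theorem gives the claim.

(b) Fix a questionnaire. Under $s^0$, the probability that $D=d$ is a positive constant depending on $d$, times
$$\exp\Big(\gamma\sum_{l\ne i,j}(s^0_l-s^0_i)d_l\Big),$$
divided by a function of $\gamma$ alone. The exponents are distinct for distinct $d$. So these probabilities are linearly independent analytic functions of $\gamma$.

Apply Lemma B.1 to $X=D$. It gives populations $\pi^\pm$, with densities $1+O(\Delta)$, under which $D$ has exactly the same law at $s^\pm$ as at $(s^0,\pi)$.

Let $P^\pm$ and $P^0$ be the corresponding laws of the answers. Put $w(D)=\mathbb E[\gamma\mid D]$ under $(s^0,\pi)$. Under the two alternatives, the posterior mean of $\gamma$ given $D$ is $w(D)+O(\Delta)$. Averaging (1) over the posterior gives
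$$
\frac{P^\pm(Y)}{P^0(Y)}=1\pm\Delta f(Y)+\Delta^2b^\pm(Y),\qquad f=w(D)\,T .
$$
Here $f$ and $b^\pm$ are bounded and have mean zero under $P^0$. Also
$$\mathbb E_{P^0}f^2=\mathbb E_{P^0}[w^2V]\le\gamma_{\max}^2\bar I.$$
If $\bar I=0$, then $P^+=P^-$ exactly.

The log-likelihood ratio of one user is $2\Delta f+\Delta^2(b^+-b^-)+O(\Delta^3)$. Under $P^\pm$ it has mean $\pm2\Delta^2\mathbb E_{P^0}f^2+O(\Delta^3)$ and variance $4\Delta^2\mathbb E_{P^0}f^2+O(\Delta^3)$.

Consider any subsequence along which $\Delta^2\sum_u\mathbb E_{P^0}f_u^2$ converges, say to $\sigma^2\le\gamma_{\max}^2\tau$. The total log-likelihood ratio converges to $N(\pm2\sigma^2,4\sigma^2)$. The smallest average error is attained by the likelihood ratio test, and it tends to $\Phi(-\sigma)\ge\Phi(-\gamma_{\max}\sqrt\tau)$. ∎

**Proof of Theorem 5.7.** *Upper bounds.* Let $\phi$ be the voltage with $\phi_i=1$ and $\phi_j=0$, extended by zero outside their component. Summing over comparisons, $\sum_{ab}(\phi_a-\phi_b)^2=1/R$. Put
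$$\xi=\sum_l\phi_l(W_l-\mathbb EW_l).$$
Then $\xi=W_i-f(D)$ for an affine function $f$. Also, $\xi$ is a sum of independent centered terms, one per comparison, with ranges $|\phi_a-\phi_b|$. Hence $I\le\mathbb E\xi^2\le1/(4R)$. Hoeffding's inequality gives $\Pr(|\xi|\ge t)\le2e^{-2Rt^2}$.

Now use that $W_i$ is an integer. Let $f^*(D)$ be an integer nearest to $f(D)$. If $|W_i-f^*|\ge t$, then $|\xi|\ge t-\frac12$. For $R\ge1$,
$$
I\le\mathbb E(W_i-f^*)^2\le2\sum_{t\ge1}(2t-1)e^{-R(2t-1)^2/2}\le3e^{-R/2}.
$$

*Lower bound.* Let $\omega$ be a simple path from $i$ to $j$. Consider the event that each comparison on $\omega$ is won by the item nearer to $i$ along the path. Let $A_\omega$ be its indicator divided by its probability. Define $B_\omega$ in the same way with $j$ in place of $i$.

Under either event, each interior item gains exactly one win from $\omega$. The remaining win goes to $i$ in the first case and to $j$ in the second. The other comparisons are independent of both events. Therefore
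$$\mathbb E[A_\omega-B_\omega\mid D]=0,\qquad \mathbb E[(A_\omega-B_\omega)W_i]=1.$$

Let $A$ and $B$ be the averages over $\omega\sim\nu$. By Cauchy–Schwarz,
$$
1=\mathbb E\big[(A-B)(W_i-\mathbb E[W_i\mid D])\big]\le\sqrt{I\cdot\mathbb E(A-B)^2}.
$$
Both $A$ and $B$ have mean one. Each of $\mathbb EA_\omega A_{\omega'}$ and $\mathbb EB_\omega B_{\omega'}$ is at most $\kappa^{|\omega\cap\omega'|}$. For the minimizing $\nu$, this gives
$$\mathbb E(A-B)^2\le2\operatorname{Var}A+2\operatorname{Var}B\le4(\mathcal E_\kappa-1).\qquad∎$$

**Proof of Corollary A.1.** (a) Choose one of the $r$ parallel edges uniformly at each step. Then $\mathcal E_\kappa\le(1+(\kappa-1)/r)^d\le e^{(\kappa-1)R}$.

(b) Let $M$ be the transition matrix and $\mu$ its stationary law. Put $L=\lceil g^{-1}\log(2n^2)\rceil$ and $\beta=\kappa^4-1$. For large $C$ we have $d_{\min}\ge2\beta L$. Since $\mu\ge n^{-2}$, the spectral assumption gives $M^L(a,v)\ge\mu(v)/2$ for all $a,v$.

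Draw $v\sim\mu$. Run $L$-step walks from $i$ and from $j$, each conditioned to end at $v$. Each walk separately has density at most $2$ with respect to an unconditioned walk. Erase their loops, and let $\omega$ be a simple path from $i$ to $j$ in the union. Build $\omega'$ independently in the same way.

For $a,b\in\{i,j\}$, let $N_{ab}$ count the steps of the second copy's walk from $b$ that use an edge of the first copy's loop-erased walk from $a$. Then $|\omega\cap\omega'|\le\sum_{a,b}N_{ab}$. Convexity and the density bound give
$$\mathcal E_\kappa-1\le4\max_{a,b}\mathbb E\big[(1+\beta)^{N_{ab}}-1\big],$$
where the two walks are now unconditioned and independent.

A simple path has at most two edges at any vertex. So, given the first walk and the past, each step of the second walk is counted with probability at most $2/d_{\min}$. The identity
$$(1+\beta)^{N}-1=\beta\sum_{t}\mathbf 1\{\text{step }t\text{ is counted}\}\,(1+\beta)^{\#\{\text{later counted steps}\}}$$
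then yields
$$\mathbb E\big[(1+\beta)^{N_{ab}}-1\big]\le\beta(1+2\beta/d_{\min})^L\,\mathbb EN_{ab}\le e\beta\,\mathbb EN_{ab}.$$

The law of the edge used at step $t+1$ from $a$ has squared $\ell_2$ norm at most
$$2\sum_x\frac{M^t(a,x)^2}{\deg x}=\frac{2M^{2t}(a,a)}{\deg a}\le\frac{2\big((1-g)^{2t}+1/n\big)}{d_{\min}}.$$
Applying Cauchy–Schwarz to each pair of steps gives
$$\mathbb EN_{ab}\le\frac2{d_{\min}}\Big(\frac1g+\frac L{\sqrt n}\Big)^2=O\Big(\frac1{g^2d_{\min}}\Big).$$
Theorem 5.7 completes the proof. ∎

### C.2 Heterogeneous Thurstone Case V model

**Proof of Theorem A.2.** Adjacent items can be ordered by majority vote. If $i$ and $j$ have a common neighbor $l$, then $F(\gamma(s_i-s_l))-F(\gamma(s_j-s_l))$ has the sign of $s_i-s_j$ for every $\gamma$. Comparing their win rates against $l$ orders them. So diameter at most two suffices.

For the converse, let $s^0$ vanish on $S$. Choose its other coordinates negative and algebraically independent over $\mathbb Q$. No edge joins two items of $S$, and every other item has at most one neighbor in $S$. The squared gaps $x_e^2$ are thus values of distinct forms $(s_a-s_b)^2$ and $s_a^2$, with $a,b\notin S$. These forms are linearly independent, so the numbers $x_e^2$ are linearly independent over $\mathbb Q$.

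For nonnegative integers $t_e$, as $\gamma\to\infty$,
$$-\gamma^{-2}\log\prod_eq(\gamma x_e)^{t_e}\to\tfrac14\sum_et_ex_e^2 .$$
Distinct monomials have distinct limits, so they are linearly independent. They are also analytic. Apply Lemma B.1 to the edge counts, with $\pi$ uniform on $[1,1+\eta]$. Every neighborhood of $s^0$ contains vectors that put $S$ on top in each possible order. ∎

**Proof of Proposition A.3.** Almost every $s$ has algebraically independent coordinates. For the HTCV model, use the preceding argument with $S=\emptyset$.

For the HBTL model, the win vector $W$ is sufficient. Its probabilities are constant multiples of the distinct exponentials $e^{\gamma\langle s,w\rangle}$, divided by a common function of $\gamma$. Apply Lemma B.1 to $X=W$. ∎

## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma B.1

We look for a density of the form $1+\sum_yb_y\,p_y(\gamma,\vartheta^0)$. Equality of the two laws is the linear system
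$$
\sum_yb_y\int p_x(\gamma,\vartheta)\,p_y(\gamma,\vartheta^0)\,d\pi=\int\big(p_x(\gamma,\vartheta^0)-p_x(\gamma,\vartheta)\big)\,d\pi\qquad\text{for all }x.
$$
At $\vartheta^0$ its matrix is an invertible Gram matrix and its right side is zero. So for nearby $\vartheta$ it has a solution $b\to0$, with $b=O(\|\vartheta-\vartheta^0\|)$ in the smooth case. The density is then positive. Summing the equations over $x$ shows that its total mass is one. ∎

### D.2 Proof of Lemma B.2

Suppose $\prod_\alpha g_\alpha(x)\ne0$. For large $t$, the numbers $|g_{t,\alpha}(x)|$ are bounded away from zero and infinity. Comparing the two largest terms gives indices $\alpha\ne\beta$, depending on $t$ and $x$, for which
$$\frac{c_{t,\alpha}\,a_{t,\alpha}(x)}{c_{t,\beta}\,a_{t,\beta}(x)}$$
is bounded away from zero and infinity, uniformly in $t$.

Suppose there were more such points than pairs of indices. Then two fixed points would share one fixed pair for infinitely many $t$. Dividing their ratios cancels the constants and contradicts the hypothesis. ∎

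### D.3 Proof of Lemma C.1

A polynomial is *stable* if it is zero or has no zero with all arguments in the open upper half-plane. Stability is preserved by partial differentiation and by setting a variable to a real number (Wagner, 2011, Lemma 2.4).

The polynomial $\prod_{ab}(z_a+z_b)=\sum_wN(w)z^w$, with one factor per comparison, is stable. For each $l\ne i,j$, differentiate $D_l$ times in $z_l$ and set $z_l=0$. Then set $z_j=1$. The result is a positive multiple of the generating function of $W_i$ under $\mathbb P_0(\cdot\mid D)$.

This generating function therefore has only real roots, all nonpositive, and degree at most $k$. So $W_i$ is conditionally a sum of at most $k$ independent Bernoulli variables, with parameters $p_t$. Hence $V=\sum_tp_t(1-p_t)\le k/4$ and
$$\Lambda''(\theta)=\sum_tp_t(1-p_t)\,\frac{e^\theta}{(1-p_t+p_te^\theta)^2}.$$
Each fraction lies between $e^{-|\theta|}$ and $e^{|\theta|}$. ∎

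### D.4 Proof of Proposition 4.1

Let $\ell=-\log F$. It is nonnegative and decreasing, with $\ell(0)=\log2$ and $\ell(t)+\ell(-t)\ge2\log2$.

Given candidate scores, label the edges $a,b,c$ so that the candidate gaps satisfy $x_a\ge x_b\ge x_c\ge0$. Orient tied edges arbitrarily. Let $y_e=\pm1$ record whether a user agrees with the candidate on edge $e$. The user's loss $\sum_e\ell(\gamma y_ex_e)$ has the following lower bounds.

- If $y_a=y_b=y_c$, it is at least $0$.
- If $y_a=y_b\ne y_c$, it is at least $\log2$, because some argument is nonpositive.
- If $y_a\ne y_b$, it is at least $2\log2$. Use the terms $a,b$ when $\gamma y_a\le0$, and the terms $b,c$ otherwise.

In all three cases the bound equals
$$\tfrac14(5-3y_ay_b-y_ay_c-y_by_c)\log2. \tag{9}$$
Take gaps $(M^2,M,1)$ with $M\to\infty$. Take $\gamma=y_aM$, $y_aM^{-1/2}$ or $y_aM^{-3/2}$ in the respective cases. Then every user attains (9) in the limit. So the infimum of the average loss is the minimum, over orientations and labelings, of the average of (9).

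The expectation of (9) is smallest exactly when $\{a,b\}$ is the pair of edges $2$–$3$ and $3$–$4$, and the orientations are all correct or all reversed. These choices have the same empirical value, since (9) is unchanged by swapping $a$ with $b$ and by reversing all signs. By the law of large numbers, they are all empirical minimizers with probability tending to one.

Take the correct orientations. Choosing $a$ to be the edge $2$–$3$ puts item $4$ above item $1$. Choosing it to be the edge $3$–$4$ puts item $1$ above item $4$. ∎
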